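\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\score}{score}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A Sharp Computational Threshold for\\ Near-Separable Nonnegative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In near-separable nonnegative matrix factorization (NMF), one looks for $r$ columns of a noisy matrix whose cone approximately contains all the others. If each normalized column is perturbed by at most $\epsilon$ in the $\ell_1$ norm, then some $r$ columns leave a residual of at most $2\epsilon$. Gillis and Luce (JMLR, 2014) gave a linear programming method that finds good columns when $\epsilon$ is small compared with a conditioning parameter $\kappa$. We determine how much noise any efficient method can tolerate: the threshold is $\epsilon=\kappa/4$. For $\epsilon<\kappa/4$, a polynomial-time algorithm that is given only the data and $\epsilon$ selects at most $r$ columns with residual at most $20\epsilon/(1-4\epsilon/\kappa)^2$, even in the presence of near duplicates. Our main result is that at $\epsilon=\kappa/4$ no guarantee is possible. Unless $\mathrm{NP}=\mathrm{RP}$, however small $\epsilon$ is and however large the constant $C$ is, no polynomial-time algorithm selects $Cr$ columns with residual less than one, which is the residual of the empty set. This holds for data without near duplicates, and when $r$ is known.
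\end{abstract}

\textbf{Keywords.} Nonnegative matrix factorization, separability, robustness to noise, linear programming, hardness of approximation.

\section{Introduction}

Nonnegative matrix factorization (NMF) approximates a matrix $M\in\mathbb{R}^{m\times n}_+$ by a product $WH$ of two nonnegative matrices with inner dimension $r$. The general problem is NP-hard \cite{V09}. Arora, Ge, Kannan and Moitra \cite{AGKM} showed that it becomes tractable when $M$ is \emph{$r$-separable}, meaning that
\begin{equation}\label{eq:sep}
M=WH,\qquad H=[I_r,\,H']\,\Pi,\qquad W\ge0,\quad H'\ge0,
\end{equation}
for a permutation matrix $\Pi$. We call \emph{anchors} the $r$ column indices that correspond to $I_r$. As usual, the columns of $W$ and $H$ are normalized to sum to one.

The sensitivity of the problem to noise depends on the geometry of $W$. Following \cite{G13,GL}, we say that $W$ is \emph{$\kappa$-robustly conical} if each of its columns is at $\ell_1$ distance at least $\kappa$ from the cone generated by the other ones, where $0<\kappa\le1$. An \emph{$(r,\kappa,\epsilon)$-instance} is a matrix $\tilde M=M+N$ such that $M$ has a normalized factorization \eqref{eq:sep} with $W$ $\kappa$-robustly conical, and each column of $N$ has $\ell_1$ norm at most $\epsilon$. We study the following problem.

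\begin{quote}
(Column selection for near-separable NMF) \emph{Given an $(r,\kappa,\epsilon)$-instance $\tilde M$ and the noise level $\epsilon$, find a small index set $\K$ with a small residual}
\[
\res(\K)=\min_{Y\ge0}\ \max_j\ \norm{\tilde M(:,j)-\tilde M(:,\K)Y(:,j)}_1 .
\]
\end{quote}

There are two reference values for the residual. The set of anchors has residual at most $2\epsilon$, so exhaustive search achieves $2\epsilon$ with at most $r$ columns, whatever the value of $\kappa$. On the other hand, if the columns of $\tilde M$ have norm one, then $Y=0$ achieves the residual one without using any column.

\paragraph{Notation}
We write $A(:,j)$ for column $j$ of a matrix $A$, and $\norm{A}_1=\max_j\norm{A(:,j)}_1$. The unit simplex of $\mathbb{R}^n$ is $\Delta^n$, and $[d]=\{1,\dots,d\}$. The \emph{density} of a subset of a finite set is the fraction of the elements that it contains. For a nonempty finite set $A$, the vector $u_A$ is the uniform distribution on $A$. The parameter $\beta$ is an upper bound on the entries of $H'$, so a small $\beta$ excludes near duplicates of the columns of $W$. Finally, $\omega=\min_{k\ne l}\norm{W(:,k)-W(:,l)}_1$.

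\subsection{Known Bounds on the Noise Level}

Bittorf, Recht, R\'e and Tropp \cite{BRRT} introduced a linear programming (LP) model for this problem, called Hottopixx. It was analyzed by Gillis \cite{G13}, and refined by Gillis and Luce \cite{GL} and by Mizutani \cite{M22}. The model of \cite{GL} needs the noise level but not the rank. Table~\ref{tab:known} lists the guarantees in the $\ell_1$ noise model. They bound the \emph{basis error}, that is, the $\ell_1$ distance between the selected columns and those of $W$, up to permutation. A basis error $\delta$ implies a residual of at most $\delta+\epsilon$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||c|c|}
\hline
 & Noise level & Basis error\\ \hline\hline
Arora et al.\ \cite{AGKM} & $\mathcal{O}(\kappa^2)$ & $\mathcal{O}(\epsilon/\kappa)$\\
Hottopixx, as analyzed in \cite{G13} & $\kappa(1-\beta)/(9(r+1))$ & $\epsilon$\\
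Gillis and Luce \cite[Theorem 1]{GL} & $\kappa(1-\beta)/15$ & $\epsilon$\\
Post-processed LP \cite{G13}, \cite[Theorem 3]{GL} & $\omega\kappa/(99(r+1))$ & $49(r+1)\epsilon/\kappa+2\epsilon$\\
Mizutani \cite{M22}, with $\epsilon$ unknown & $\omega\kappa/(578(r+1))$ & $136(r+1)\epsilon/\kappa$\\ \hline
\end{tabular}
\caption{Earlier guarantees. Theorem numbers for \cite{GL} refer to the arXiv version.}
\label{tab:known}
\end{table}

The known limits on the noise level are of two kinds. Some concern one algorithm. For example, \cite[Theorem 2]{GL} shows that the bound $\kappa(1-\beta)/15$ is within a factor $15/2$ of what that particular method can tolerate; see also \cite{G13} for Hottopixx and \cite{BG} for the successive projection algorithm. Others show that $W$ cannot be identified when $\epsilon$ is of order $\kappa$ \cite{G13}; see also \cite{G19} for the robustness of exact combinatorial formulations. Neither kind prevents an efficient algorithm from finding columns with a small residual at every noise level.

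In the Euclidean norm, such an algorithm exists if a constant factor more columns is allowed. Suppose that $r$ of the input points, which lie in the unit ball, approximate the convex hull of all of them within $\epsilon$. Blum, Har-Peled and Raichel \cite{BHR} then find $\mathcal{O}(r/\epsilon^{2/3})$ points that approximate it within $\mathcal{O}(\epsilon^{1/3})$, with no assumption on the conditioning. Van Buskirk, Raichel and Ruozzi \cite{VRR} extend this to cones, and show that the exact optimization problems are $d$-SUM-hard. We are not aware of an earlier hardness result for instances with $\kappa$ proportional to $\epsilon$.

\subsection{Contribution and Outline of the Paper}

We show that the ratio $\epsilon/\kappa$ in the guarantees of \cite{GL} can be raised to any constant below $1/4$, and that no efficient method can reach $1/4$.
\begin{itemize}
\item In Section~\ref{sec:below}, we give an algorithm based on linear programming that selects at most $r$ columns with residual $\mathcal{O}(\epsilon)$ whenever $\epsilon\le c\kappa$ for a constant $c<1/4$ (Theorem~\ref{th:alg}). Its guarantee does not involve $r$, $\beta$ or $\omega$.
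\item In Section~\ref{sec:at}, we present the main result (Theorem~\ref{th:hard}). At $\epsilon=\kappa/4$, it is NP-hard under randomized reductions to improve on the empty set, even with $Cr$ columns and with $\epsilon$ and $\beta$ arbitrarily small. In particular, the theorem of \cite{BHR} has no analogue in the $\ell_1$ norm unless $\mathrm{NP}=\mathrm{RP}$.
\end{itemize}
The proofs are given in the appendices. Apart from textbook facts, the only external result they use is the hardness of label cover, stated as Theorem~\ref{th:lc}.

\section{Selecting Columns Below the Threshold}\label{sec:below}

For each index $j$, consider the polytope
\[
\mathcal{P}_j=\bigl\{x\in\Delta^n \ \big|\ \norm{\tilde M(:,j)-\tilde Mx}_1\le2\epsilon\bigr\}
\]
of acceptable representations of column $j$. It contains the $j$th unit vector. It also contains the true representation, which places the weights $H(:,j)$ on the anchors. Define
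\begin{equation}\label{eq:score}
\Theta(i,j)=\max_{x\in\mathcal{P}_j}x(i),
\qquad
\score(i)=\min_{x\in\mathcal{P}_i}\ \sum_{j=1}^n\Theta(i,j)\,x(j).
\end{equation}
Thus $\Theta(i,j)$ is the largest share that column $i$ can have in column $j$. The score of $i$ is large if every representation of $i$ uses columns that can, in turn, be represented using $i$. This test is related to the robust loners of \cite{AGKM} and to the center-capturing vertices used for the asymmetric $k$-center problem \cite{PV}. It does not compare pairwise distances, which is why $\omega$ plays no role.

Every anchor has score at least $1-4\epsilon/\kappa$. Algorithm~\ref{alg} keeps the columns with a large score and chooses greedily among them.

\begin{algorithm}[ht]
\caption{Selecting Columns by Their Scores}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A matrix $\tilde M$ and the noise level $\epsilon$.
\ENSURE An index set $\K$.
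\STATE Compute $\Theta$ and the scores from \eqref{eq:score}.
\STATE Let $t$ be the largest of the scores such that every $\mathcal{P}_j$ contains a vector supported on $\mathcal{A}=\{i\mid\score(i)\ge t\}$.
\STATE $\K=\emptyset$; $\mathcal{C}=\emptyset$.
\FOR{$i\in\mathcal{A}$}
\IF{$\max_{x\in\mathcal{P}_i}\sum_{j\in\mathcal{C}}x(j)<t/2$}
\STATE $\K\leftarrow\K\cup\{i\}$; \ $\mathcal{C}\leftarrow\mathcal{C}\cup\{j\mid\Theta(i,j)\ge t/2\}$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Step 2 is well defined because the smallest score gives $\mathcal{A}=[n]$. The algorithm solves $\mathcal{O}(n^2)$ linear programs, hence it runs in polynomial time on rational inputs.

\begin{theorem}\label{th:alg}
Let $\tilde M$ be an $(r,\kappa,\epsilon)$-instance with $\epsilon<\kappa/4$. Then Algorithm~\ref{alg} returns a set $\K$ with
\[
|\K|\le r\qquad\text{and}\qquad \res(\K)\le\frac{20\,\epsilon}{(1-4\epsilon/\kappa)^2}.
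\]
If moreover $\epsilon\le\kappa/60$, then $|\K|=r$ and the basis error is at most $50\epsilon/\kappa+\epsilon$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:alg}.
\end{proof}

\begin{remark}[Dependence on the rank]
Gillis and Luce ask whether the factor $r$ can be removed from the analysis of their post-processed LP \cite[Section 2.2]{GL}. The last sentence of Theorem~\ref{th:alg}, which follows from the residual bound, removes it for a different algorithm with the same input.
\end{remark}

\begin{remark}[Data without near duplicates]\label{rem:beta}
If $\epsilon<\kappa(1-\beta)/4$, then $i$ is an anchor if and only if $x(i)>0$ for all $x\in\mathcal{P}_i$; see Lemma~\ref{lem:return}. This elementary test recovers the anchors exactly, and replaces the constant $1/15$ in Table~\ref{tab:known} by $1/4$.
\end{remark}

\section{Proving Hardness at the Threshold}\label{sec:at}

The constant $4$ in Section~\ref{sec:below} comes from the triangle inequality: a representation has error $2\epsilon$, and each of its two sides carries noise $\epsilon$. One might expect a more careful algorithm to do better, or at least to deteriorate gradually beyond $\kappa/4$. The next theorem excludes both possibilities.

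\begin{theorem}\label{th:hard}
Fix rational numbers $\kappa\in(0,1]$ and $\beta\in(0,1)$ and an integer $C\ge1$, and let $\epsilon=\kappa/4$. There is a randomized polynomial-time algorithm that maps a 3-CNF formula to an integer $r$ and a nonnegative rational matrix $\tilde M$ with unit column sums, such that the following holds with probability at least $0.99$.
\begin{itemize}
\item[(i)] If the formula is satisfiable, then $\tilde M$ is an $(r,\kappa,\epsilon)$-instance with $\max_{k,j}H'(k,j)\le\beta$ and $\omega\ge1$. In particular, some $r$ columns have residual at most $2\epsilon$.
\item[(ii)] If the formula is not satisfiable, then $\res(\K)=1$ for every $\K$ with $|\K|\le Cr$.
\end{itemize}
Consequently, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds at most $Cr$ columns with residual less than one on all instances as in (i). This holds even if the algorithm is given $r$ and only has to succeed with probability $2/3$.
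\end{theorem}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

Since $\beta$ can be arbitrarily small, Remark~\ref{rem:beta} and Theorem~\ref{th:hard} describe an abrupt transition.
\begin{quote}
\emph{For $\epsilon<\kappa(1-\beta)/4$, linear programming recovers every anchor. For $\epsilon=\kappa/4$, a residual of $2\epsilon$ is still attainable, but no efficient algorithm can guarantee a smaller residual than the empty set.}
\end{quote}
In particular, $1/4$ is the best constant in any guarantee of the form of \cite[Theorem 1]{GL}, for any polynomial-time method that selects columns. The following example shows what becomes possible at this noise level.

\begin{example}\label{ex}
Let $T\ge8$, $\epsilon=2/T$, and let $z_h$ be the uniform distribution on $\{h,\dots,h+T-1\}$, so that $\norm{z_h-z_{h+1}}_1=\epsilon$. We call $h$ the height. With $e_1,e_2$ the unit vectors of $\mathbb{R}^2$, consider
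\[
\tilde M=\Bigl[\,e_1\otimes z_0,\ \ e_2\otimes z_0,\ \ \tfrac12(e_1+e_2)\otimes z_2\,\Bigr].
\]
Moving all three columns to height $1$ gives a $2$-separable matrix. Moving the first two to height $-1$ and the third to height $3$ gives a $3$-separable matrix. In both cases the noise is $\epsilon$ and the basis is $4\epsilon$-robustly conical (the certificate in the proof of Lemma~\ref{lem:yes} applies). The data therefore do not tell whether the third column is an anchor.
\end{example}

The reduction uses such hidden choices to encode a satisfying assignment. Its columns form layers at heights $0,2,4,\dots,2L$. Up to a change of height, each column is an average of columns of the previous layer, in several alternative ways. If the formula is satisfiable, a small part of each layer represents the next one. Otherwise, for any selection of $Cr$ columns, some column of the last layer has no selected ancestor outside layer $0$. Layer $0$ is small enough to be selected entirely, but for $L\ge1/\epsilon$ its support is disjoint from that of the last layer.

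Stacking covering problems in layers is an idea of Chuzhoy et al.\ \cite{Ch}, who used it for asymmetric $k$-center. The additional difficulty here is geometric. The covering relation must be realized by averages of nonnegative vectors, every unintended combination must be useless, and the anchors must stay at distance $4\epsilon$ from the cone of the other anchors. For the first two requirements we use the following objects.

Let $V$ be the disjoint union of two copies of $[d]$, called the sides. An \emph{edge} is a subset of $V$ with one point on each side, so there are $d^2$ edges. A \emph{box} is a subset with $q$ points on each side, so it contains $q^2$ edges. A \emph{$(q,\Delta)$-system} is a family of $\Delta d^2$ boxes, any two of which share at most $q$ points. The uniform distribution on a box is the average of the uniform distributions on the edges of any of its perfect matchings. In contrast, another box of the system, or an edge not contained in the box, has at most half of its mass there.

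\begin{lemma}\label{lem:box}
For all rational $\alpha,b\in(0,1]$ and every integer $q_0$, there are an integer $q\ge\max(q_0,4)$ and a rational $\gamma\in(0,1]$ with the following property. For every fixed integer $\Delta\ge\gamma^{-2}$ and every fixed $\delta>0$, a randomized polynomial-time algorithm maps a 3-CNF formula, with probability at least $1-\delta$, to a $(q,\Delta)$-system such that:
\begin{itemize}
\item[(a)] If the formula is satisfiable, there is a set $Z$ of $\lfloor\alpha d^2\rfloor$ edges such that every box of the system is the disjoint union of $q$ edges of $Z$.
\item[(b)] If it is not, every set of edges of density at least $b$ contains all $q^2$ edges of at least a fraction $\gamma$ of the boxes of the system.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:box}.
\end{proof}

\begin{remark}[Scope of Theorem~\ref{th:hard}]
The theorem is about selecting columns, which is the task of all the methods in Table~\ref{tab:known}. In our instances $W$ is rank deficient, as the guarantees in terms of $\kappa$ allow. The theorem says nothing about factorizations with unrestricted factors, or about guarantees in terms of the smallest singular value of $W$. The degree of the polynomial running time of the reduction grows very quickly with $C$ and $1/\epsilon$.
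\end{remark}

\section{Conclusion and Further Work}

We have shown that, unless $\mathrm{NP}=\mathrm{RP}$, the condition $\epsilon\le c\kappa$ allows polynomial-time column selection with residual $\mathcal{O}(\epsilon)$ exactly when $c<1/4$, and that it allows no nontrivial guarantee when $c\ge1/4$. The following questions are not answered here.
\begin{itemize}
\item How does the best polynomial-time residual behave as $\epsilon/\kappa$ tends to $1/4$ from below? We do not claim that the exponent $2$ in Theorem~\ref{th:alg} is optimal.
\item Can Lemma~\ref{lem:box} be derandomized? This would replace the assumption $\mathrm{NP}\ne\mathrm{RP}$ by $\mathrm{P}\ne\mathrm{NP}$.
\item Is there a similar threshold when the basis may consist of arbitrary nonnegative vectors?
\end{itemize}

\appendix

\section{Proof of Theorem~\ref{th:alg}}\label{app:alg}

Let $x_j^0\in\Delta^n$ be the vector that gives weight $H(k,j)$ to the $k$th anchor. Since $Mx^0_j=M(:,j)$, we have $\norm{\tilde M(:,j)-\tilde Mx_j^0}_1=\norm{N(:,j)-Nx_j^0}_1\le2\epsilon$, that is, $x_j^0\in\mathcal{P}_j$. As in \cite[Section 2.1]{GL}, the definition of $\kappa$ gives
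\begin{equation}\label{eq:kappa}
\norm{W(:,k)-Wh}_1\ge(1-h(k))\,\kappa\qquad\text{for all }h\in\Delta^r.
\end{equation}
Indeed, for $h(k)<1$, the vector $W(:,k)-Wh$ is $1-h(k)$ times the difference between $W(:,k)$ and a point of the cone of the other columns. Put $\mu=1-4\epsilon/\kappa>0$. The first lemma shows that any representation of an anchor gives part of its weight back to that anchor.

\begin{lemma}\label{lem:return}
Every anchor has score at least $\mu$. If $\beta<\mu$, then an index $i$ is an anchor if and only if $x(i)>0$ for all $x\in\mathcal{P}_i$.
\end{lemma}
\begin{proof}
Let $i$ be the $k$th anchor and let $x\in\mathcal{P}_i$. Then
\[
\norm{W(:,k)-WHx}_1\le2\epsilon+\norm{N(:,i)}_1+\norm{Nx}_1\le4\epsilon,
\]
so \eqref{eq:kappa} gives $\sum_jH(k,j)x(j)\ge\mu$. Since $\Theta(i,j)\ge x_j^0(i)=H(k,j)$, the score of $i$ is at least $\mu$. If $x(i)=0$, then $\sum_jH(k,j)x(j)\le\beta$, which is impossible when $\beta<\mu$. Conversely, if $i$ is not an anchor, then $x_i^0(i)=0$.
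\end{proof}

The vectors $x^0_j$ are supported on the anchors, so the smallest score of an anchor is admissible in Step 2. Hence $\mu\le t\le1$. Let $\theta=t/2$.

\begin{proof}[\textbf{Proof of Theorem~\ref{th:alg}}]
\emph{Number of columns.} Suppose that $i$ is about to be added to $\K$. Then $x_i^0$ has mass less than $\theta$ on the current set $\mathcal{C}$. If every anchor $j\notin\mathcal{C}$ had $\Theta(i,j)<\theta$, we would obtain
\[
t\le\score(i)\le\sum_j\Theta(i,j)\,x_i^0(j)<\theta+\theta=t,
\]
because $\Theta\le1$ and $x_i^0$ is supported on the anchors. Thus each addition to $\K$ brings a new anchor into $\mathcal{C}$, and $|\K|\le r$.

\emph{Residual.} The first index of $\mathcal{A}$ is selected, so $\K\ne\emptyset$. Let $D_j$ be the $\ell_1$ distance from $\tilde M(:,j)$ to the convex hull of the columns of $\tilde M(:,\K)$, and let $D=\max_jD_j$. The distance to a convex set is a convex function, hence
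\begin{equation}\label{eq:step}
D_j\le2\epsilon+\sum_ix(i)D_i\qquad\text{for all }x\in\mathcal{P}_j.
\end{equation}
We apply \eqref{eq:step} three times, with the final sets $\K$ and $\mathcal{C}$. If $j\in\mathcal{C}$, some $x\in\mathcal{P}_j$ has mass at least $\theta$ on $\K$, so $D_j\le2\epsilon+(1-\theta)D$. If $i\in\mathcal{A}$, some $x\in\mathcal{P}_i$ has mass at least $\theta$ on $\mathcal{C}$. This follows from Step 5 when $i\notin\K$, and from $\Theta(i,i)=1$, which gives $i\in\mathcal{C}$, when $i\in\K$. Therefore
\[
D_i\le2\epsilon+\theta\bigl(2\epsilon+(1-\theta)D\bigr)+(1-\theta)D\le3\epsilon+(1-\theta^2)D
\qquad\text{for all }i\in\mathcal{A}.
\]
Finally, every $\mathcal{P}_j$ contains a vector supported on $\mathcal{A}$, so $D\le5\epsilon+(1-\theta^2)D$. It follows that $\res(\K)\le D\le5\epsilon/\theta^2\le20\epsilon/\mu^2$.

\emph{Basis error.} If $\epsilon\le\kappa/60$, then $\mu\ge14/15$ and $D\le23\epsilon$. For each $k$, there is thus a vector $x\in\Delta^n$ supported on $\K$ with $\norm{W(:,k)-WHx}_1\le25\epsilon$. By \eqref{eq:kappa}, some $i_k\in\K$ has $H(k,i_k)\ge1-25\epsilon/\kappa>1/2$. The indices $i_1,\dots,i_r$ are distinct, so $|\K|=r$, and
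\[
\norm{\tilde M(:,i_k)-W(:,k)}_1\le2\bigl(1-H(k,i_k)\bigr)+\epsilon\le50\epsilon/\kappa+\epsilon.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{th:hard}}\label{app:hard}

We build $\tilde M$ from a product of box systems, and then treat the satisfiable and the unsatisfiable case in two lemmas. We repeatedly use the following averaging fact: a $[0,1]$-valued function with mean at least $a+a'$, where $a,a'\ge0$, is at least $a$ on a set of density at least $a'$.

\paragraph{Constants}
Let $L=\lceil1/\epsilon\rceil\ge4$ and $\alpha_0=b_0=1$. For $i=0,\dots,L-1$ in turn, let $q_i\ge1/\beta$ and $\gamma_i$ be given by Lemma~\ref{lem:box} for the parameters $(\alpha_i,b_i/4)$. Then set
\[
b_{i+1}=\gamma_ib_i/4,\qquad \alpha_{i+1}=\alpha_i/\Delta_i,
\]
where the integer $\Delta_i\ge\gamma_i^{-2}$ is so large that
\begin{equation}\label{eq:budget}
CL\,\alpha_{i+1}\le b_{i+1}/2 .
\end{equation}
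This is possible because $\gamma_i$ does not depend on $\Delta_i$. All these constants depend only on $\kappa$, $\beta$ and $C$.

For each $i$, apply Lemma~\ref{lem:box} to the formula with $\delta=1/(100L)$. This gives a $(q_i,\Delta_i)$-system on a set $V_i$ with sides of size $d_i$. With probability at least $0.99$ all $L$ applications succeed, which we assume from now on. In this appendix, a box is always a member of one of these systems.

\paragraph{Nodes}
Let $\Omega=V_0\times\dots\times V_{L-1}$. For $0\le i\le L$, the \emph{nodes of layer $i$} are the sets
\[
A=B_0\times\dots\times B_{i-1}\times E_i\times\dots\times E_{L-1}\subseteq\Omega,
\]
where $B_j$ is a box in $V_j$ and $E_j$ is an edge in $V_j$. If $n_i$ is the number of nodes of layer $i$, then $n_{i+1}=\Delta_in_i$, hence
\begin{equation}\label{eq:sizes}
\alpha_in_i=n_0\qquad\text{for all }i.
\end{equation}
The \emph{parents} of a node of layer $i+1$ are the nodes of layer $i$ obtained by replacing its factor $B_i$ with an edge contained in $B_i$.

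\begin{lemma}\label{lem:nodes}
Let $A$ and $A'$ be nodes.
\begin{itemize}
\item[(a)] If $A'\not\subseteq A$, then $|A'\cap A|\le|A'|/2$.
\item[(b)] If $A'\subsetneq A$, then $A'$ lies in an earlier layer than $A$ and is contained in a parent of $A$.
\end{itemize}
\end{lemma}
\begin{proof}
Statement (a) holds for a single factor: an edge has two points, and a box shares at most $q$ of its $2q$ points with an edge or with another box. It passes to products because $|A'\cap A|/|A'|$ is the product of the ratios for the factors.

For (b), let $A$ lie in layer $l$. The only strict inclusions between factors are those of an edge in a box. So $A'$ has an edge in a position where $A$ has a box, and $A'$ lies in a layer before $l$. Its factor with index $l-1$ is then an edge contained in $B_{l-1}$, and this edge defines the required parent.
\end{proof}

\paragraph{The matrix}
Write $\kappa=8s/T$ with positive integers $s$ and $T\ge8s$, so that $\epsilon=2s/T$. For $-1\le h\le2L$, let
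\[
J_h=\{hs,\,hs+1,\,\dots,\,hs+T-1\},\qquad z_h=u_{J_h}.
\]
Then $\norm{z_h-z_{h+1}}_1=\epsilon$. Also $J_0\cap J_{2L}=\emptyset$, since $2Ls\ge T$. The rows of $\tilde M$ are indexed by $\Omega\times\bigcup_hJ_h$ and its columns by the nodes:
\[
\tilde M(:,A)=u_A\otimes z_{2i}\qquad\text{for every node $A$ of layer $i$}.
\]
This matrix has polynomial size because $L$ is a constant.

\paragraph{The rank}
Suppose that a set $Z_i$ of $\lfloor\alpha_id_i^2\rfloor$ edges in $V_i$ is given for $1\le i\le L-1$. Define bits by downward induction, starting from $a_L=0$:
\[
a_i(E_i,\dots,E_{L-1})=1\quad\Longleftrightarrow\quad E_i\in Z_i\ \text{ and }\ a_{i+1}(E_{i+1},\dots,E_{L-1})=0 .
\]
Call a node \emph{marked} if it lies in layer $0$, or if it lies in a layer $i\ge1$ and its edge factors give $a_i=1$. For $i\ge1$, the density $\phi_i$ of marked nodes in layer $i$ satisfies
\[
\phi_L=0,\qquad\phi_i=\frac{\lfloor\alpha_id_i^2\rfloor}{d_i^2}\,(1-\phi_{i+1})\le\alpha_i .
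\]
So the number of marked nodes does not depend on the choice of the sets $Z_i$, and it can be computed in polynomial time. Let $r$ be this number. By \eqref{eq:sizes},
\begin{equation}\label{eq:r}
r\le Ln_0 .
\end{equation}

\begin{lemma}\label{lem:yes}
If the formula is satisfiable, then $\tilde M$ is an $(r,\kappa,\epsilon)$-instance in which the entries of $H'$ are at most $\beta$ and $\omega\ge1$.
\end{lemma}
\begin{proof}
Take the sets $Z_i$ from Lemma~\ref{lem:box}(a). Give each node $A$ a height $h(A)$ as follows.
\begin{itemize}
\item In a layer $i\ge1$, let $h(A)=2i+1$ if $A$ is marked, and $h(A)=2i-1$ otherwise.
\item In layer $0$, let $h(A)=-1$ if $a_1(E_1,\dots,E_{L-1})=1$, and $h(A)=1$ otherwise.
\end{itemize}
Let $M(:,A)=u_A\otimes z_{h(A)}$, and let $W$ consist of the $r$ marked columns of $M$. Every height differs by one from the height in $\tilde M$, so $\norm{\tilde M-M}_1=\epsilon$.

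\emph{Separability.} Let $A$ be an unmarked node of layer $i+1$, so that $a_{i+1}=0$ and $h(A)=2i+1$. Partition its factor $B_i$ into $q_i$ edges, taken from $Z_i$ if $i\ge1$ and arbitrary if $i=0$. The corresponding parents partition $A$ into sets of equal size. They are all marked and have height $2i+1$. Hence $M(:,A)$ is the average of $q_i\ge1/\beta$ distinct columns of $W$.

\emph{Conditioning.} Let $A$ be a marked node of layer $i$, and put $h=h(A)$. We claim that
\begin{equation}\label{eq:gap}
h(A')\le h-4\qquad\text{for every marked node }A'\subsetneq A.
\end{equation}
By Lemma~\ref{lem:nodes}(b), $A'$ lies in a layer $i'<i$. In particular $i\ge1$ and $h=2i+1$. If $i'\le i-2$, then $h(A')\le2i'+1\le h-4$. If $i'=i-1$, then $A'$ is a parent of $A$. As $A$ has $a_i=1$, its parents are unmarked when $i\ge2$, and have height $-1=h-4$ when $i=1$. This proves \eqref{eq:gap}.

Let $c=4s/(T-4s)\in(0,1]$. Define a vector $y$, indexed by the rows, by
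\[
y(v,l)=\begin{cases}
1&\text{if $v\in A$ and $l$ is one of the last $4s$ points of $J_h$},\\
c&\text{if $v\in A$ and $l$ is one of the first $T-4s$ points of $J_h$},\\
-1&\text{otherwise}.
\end{cases}
\]
Then $\langle y,M(:,A)\rangle=(4s+c(T-4s))/T=\kappa$. Let $A'\ne A$ be a marked node. If $A'\not\subseteq A$, then by Lemma~\ref{lem:nodes}(a) at least half of the mass of $M(:,A')$ lies where $y=-1$, so $\langle y,M(:,A')\rangle\le0$. If $A'\subsetneq A$, then by \eqref{eq:gap} the first $4s$ points of $J_{h(A')}$ lie outside $J_h$, and $J_{h(A')}$ misses the last $4s$ points of $J_h$. In this case
\[
\langle y,M(:,A')\rangle\le\frac{-4s+c(T-4s)}{T}=0 .
\]
Since $\norm{y}_\infty\le1$, every $w$ in the cone of the other marked columns satisfies
\[
\norm{M(:,A)-w}_1\ge\langle y,M(:,A)-w\rangle\ge\kappa .
\]

\emph{Distances.} Of two distinct nodes, at least one is not contained in the other. Lemma~\ref{lem:nodes}(a) then shows that their columns are at distance at least one.
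\end{proof}

\begin{lemma}\label{lem:no}
If the formula is not satisfiable, then $\res(\K)=1$ for every set $\K$ of at most $Cr$ nodes.
\end{lemma}
\begin{proof}
Call a node \emph{clean} if no node of $\K$ from the layers $1,\dots,L$ is a subset of it. All nodes of layer $0$ are clean. By Lemma~\ref{lem:nodes}(b), a node of a later layer is clean if it is not in $\K$ and all its parents are clean.

We show by induction that the clean nodes have density at least $b_i/2$ in layer $i$. This holds for $i=0$. Assume it for some $i<L$, and consider the ways to fix all the factors except the one with index $i$. By averaging, for at least a fraction $b_i/4$ of these choices, the edges $E_i$ that complete a clean node have density at least $b_i/4$. For each such choice, Lemma~\ref{lem:box}(b) shows that at least a fraction $\gamma_i$ of the boxes $B_i$ contain only such edges. So the nodes whose parents are all clean have density at least $\gamma_ib_i/4=b_{i+1}$ in layer $i+1$. By \eqref{eq:r}, \eqref{eq:sizes} and \eqref{eq:budget}, the density of $\K$ in that layer is at most
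\[
\frac{Cr}{n_{i+1}}\le CL\,\alpha_{i+1}\le\frac{b_{i+1}}2 .
\]
This completes the induction.

Let $A$ be a clean node of layer $L$. Let $y$ be equal to $1$ on $A\times J_{2L}$ and to $-1$ elsewhere, so that $\langle y,\tilde M(:,A)\rangle=1$. Let $A'\in\K$. If $A'$ lies in layer $0$, then $\langle y,\tilde M(:,A')\rangle=-1$ because $J_0\cap J_{2L}=\emptyset$. Otherwise $A'\not\subseteq A$, and Lemma~\ref{lem:nodes}(a) gives $\langle y,\tilde M(:,A')\rangle\le0$. Hence $\tilde M(:,A)$ is at distance at least one from the cone of the selected columns. The reverse inequality $\res(\K)\le1$ follows by taking $Y=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:hard}}]
Statements (i) and (ii) are Lemmas~\ref{lem:yes} and~\ref{lem:no}. Suppose that an algorithm as in the last part of the theorem exists. Given a formula, run it on $(\tilde M,r)$ for its polynomial time bound. Accept if it returns at most $Cr$ columns with residual less than one, which can be checked by linear programming. A satisfiable formula is accepted with probability at least $0.66$, and an unsatisfiable one with probability at most $0.01$. Thus $\mathrm{NP}\subseteq\mathrm{BPP}$, which is equivalent to $\mathrm{NP}=\mathrm{RP}$.
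\end{proof}

\section{Proof of Lemma~\ref{lem:box}}\label{app:box}

The proof starts from a hard covering problem for $q$-tuples over a set $U$. We color the edges at random with the elements of $U$, and keep the boxes whose colors form the cyclic Latin square of one of the tuples. Each entry of the tuple then gives a perfect matching of the box, which yields (a). For (b), we replace the sparse color classes by dense functions and count boxes.

We use the following consequence of the PCP theorem \cite{ALMSS} and the parallel repetition theorem \cite{Raz}; see \cite{Feige} for the regular form. (The smaller of the two alphabets in the usual statement is regarded as a subset of the larger one.)

\begin{theorem}[Hardness of label cover]\label{th:lc}
For every $\zeta>0$, there are a finite set $\Sigma$ and a polynomial-time algorithm that maps a 3-CNF formula to a nonempty bipartite multigraph, regular on each side, with a map $\pi_f:\Sigma\to\Sigma$ for each of its arcs $f=(x,y)$ from left to right. Say that a labeling $\lambda$ of the vertices by elements of $\Sigma$ satisfies $f$ if $\pi_f(\lambda(x))=\lambda(y)$. If the formula is satisfiable, some labeling satisfies all the arcs. Otherwise, no labeling satisfies more than a fraction $\zeta$ of them.
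\end{theorem}

Statements close to the next lemma are known \cite{Ch,DGKR}. We include a short proof of the form that we need. Its first step is the reduction of Lund and Yannakakis \cite{LY}.

\begin{lemma}\label{lem:hyper}
For all rational $\alpha,b\in(0,1]$ and every integer $q_0$, there are an integer $q\ge q_0$, a rational $\gamma'\in(0,1]$, and a polynomial-time algorithm that maps a 3-CNF formula to a set $U$ and a nonempty list $\mathcal{Q}$ of $q$-tuples over $U$, such that:
\begin{itemize}
\item[(a)] If the formula is satisfiable, some subset of $U$ of density at most $\alpha$ contains an entry of every tuple of $\mathcal{Q}$.
\item[(b)] If it is not, every subset of $U$ of density at least $b$ contains all the entries of at least a fraction $\gamma'$ of the tuples of $\mathcal{Q}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $g=8/(\alpha b)$, apply Theorem~\ref{th:lc} with $\zeta=1/(17g^2)$, and let $\sigma=|\Sigma|$. A random labeling satisfies a fraction $1/\sigma$ of the arcs on average, so $\sigma\ge1/\zeta\ge1/\alpha$. We may assume that the two sides have the same size. To achieve this, replace each vertex by as many copies as there are vertices on the other side, and join all copies of the two ends of each arc. The optimal fraction does not change, as one sees by choosing a random copy of each vertex.

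\emph{Step 1.} Let $U_0$ be the set of pairs (vertex, label), and let $q=\max(q_0,2\sigma)$. For each arc $f=(x,y)$ and each $S\subseteq\Sigma$, write the nonempty set
\[
\{(x,a)\mid\pi_f(a)\in S\}\ \cup\ \{(y,a)\mid a\notin S\}
\]
as a $q$-tuple, repeating entries if necessary. Let $\mathcal{Q}_0$ be the list of these tuples. If $\lambda$ satisfies all the arcs, then the set $Z_0$ of pairs $(x,\lambda(x))$ has density $1/\sigma$ and meets every tuple.

Suppose that the formula is not satisfiable, and let $D\subseteq U_0$ have density at most $g/\sigma$. Put $D_x=\{a\mid(x,a)\in D\}$. The mean of $|D_x|+|D_y|$ over the arcs is at most $2g$. So at least half of the arcs have $|D_x|+|D_y|\le4g$, and therefore $|D_x||D_y|\le4g^2$. Label each vertex $x$ with a random element of $D_x$, or arbitrarily if $D_x$ is empty. Such an arc is then satisfied with probability at least $1/(4g^2)$ if $\pi_f(D_x)\cap D_y\ne\emptyset$. Since $4g^2\zeta<1/4$, at least a quarter of all the arcs have $\pi_f(D_x)\cap D_y=\emptyset$. For each of them, the tuple with $S=D_y$ avoids $D$. Thus
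\begin{equation}\label{eq:avoid}
\text{at least a fraction $2^{-\sigma-2}$ of the tuples of $\mathcal{Q}_0$ avoid $D$.}
\end{equation}

\emph{Step 2.} Let $\ell=\lfloor\alpha\sigma\rfloor\ge\alpha\sigma/2$ and $U=U_0^\ell$. For $v\in U_0$, let $\Lambda(v)$ be the list obtained by writing down, for each $j\in[\ell]$, all $w\in U$ with $w_j=v$. These lists have equal lengths. Let $\mathcal{Q}$ be the concatenation of the lists $\Lambda(v_1)\times\dots\times\Lambda(v_q)$ over all $(v_1,\dots,v_q)$ in $\mathcal{Q}_0$. In the satisfiable case, the elements of $U$ with a coordinate in $Z_0$ have density at most $\ell/\sigma\le\alpha$ and meet every tuple. This proves (a).

For (b), let $R\subseteq U$ have density $p\ge b$. For uniform $w\in U$, put $p_j(v)=\Pr[w\in R\mid w_j=v]$. The fraction of $\Lambda(v)$ that lies in $R$ is $\bar p(v)=\frac1\ell\sum_jp_j(v)$, and its mean over $v$ is $p$. The functions $w\mapsto p_j(w_j)-p$ are the orthogonal projections of $1_R-p$ onto mutually orthogonal subspaces, so $\sum_j\Var(p_j)\le\Var(1_R)\le p$. By convexity, $\Var(\bar p)\le p/\ell$. By Chebyshev's inequality, the set $D=\{v\mid\bar p(v)<p/2\}$ has density at most $4/(p\ell)\le g/\sigma$. Now \eqref{eq:avoid} gives (b) with $\gamma'=2^{-\sigma-2}(b/2)^q$.
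\end{proof}

Identify the edges with the elements of $[d]^2$. For functions on $[d]^2$, let $\langle f,g\rangle=\E[fg]$, where the mean is over a uniform edge, and let
\[
\norm{f}_\square=\max_{S,S'\subseteq[d]}|\langle f,1_{S\times S'}\rangle|
\]
be the cut norm. The next lemma is a dense model theorem. The duality argument is due to Gowers \cite{Gow} and to Reingold, Trevisan, Tulsiani and Vadhan \cite{RTTV}; see \cite{CG} for its use with random sets. Since our coloring is random, a union bound gives the inverse polynomial accuracy that we need.

\begin{lemma}\label{lem:dense}
Let $|U|=k$, $0<\eta<1$, $\ell=\lceil(2k/\eta)^2\rceil$ and $d\ge2\ell^2$. Let $\chi:[d]^2\to U$ be uniformly random, and put $\nu_v=k\cdot1_{\{\chi=v\}}$. With probability at least $1-2k\exp(-d)$, the following holds for all $v\in U$: we have $\norm{\nu_v-1}_\square\le\eta$, and for every $f$ with $0\le f\le\nu_v$ there is a function $g:[d]^2\to[0,1]$ with $\norm{f-g}_\square\le\eta$.
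\end{lemma}
\begin{proof}
Let $\mathcal{T}$ be the set of functions $\pm1_{S\times S'}$, and let $\Psi$ be the set of averages of $\ell$ members of $\mathcal{T}$, with repetitions allowed. Then $\mathcal{T}\subseteq\Psi$ and $|\Psi|\le\exp(3d\ell)$. Write $\psi_+=\max(\psi,0)$. For fixed $v$ and $\psi\in\Psi$, Hoeffding's inequality gives
\[
\Pr\bigl[\,|\langle\nu_v-1,\psi_+\rangle|>\eta/2\,\bigr]\le2\exp\Bigl(-\frac{d^2\eta^2}{2k^2}\Bigr)\le2\exp(-2d^2/\ell)\le2\exp(-4d\ell).
\]
With probability at least $1-2k\exp(-d)$, none of these events occurs. This gives the bound on $\norm{\nu_v-1}_\square$.

Let $\varphi\in\conv(\mathcal{T})$. Sampling $\ell$ independent terms from a convex combination equal to $\varphi$ shows that some $\psi\in\Psi$ has $\E[(\varphi-\psi)^2]\le1/\ell$. Then $\E|\varphi_+-\psi_+|\le\eta/(2k)$. As $|\nu_v-1|\le k$, it follows that $\langle\nu_v-1,\varphi_+\rangle\le\eta$. By the minimax theorem, with $\varphi$ ranging over $\conv(\mathcal{T})$,
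\[
\min_{0\le g\le1}\norm{f-g}_\square
=\max_\varphi\min_{0\le g\le1}\langle f-g,\varphi\rangle
=\max_\varphi\bigl(\langle f,\varphi\rangle-\langle1,\varphi_+\rangle\bigr)
\le\max_\varphi\langle\nu_v-1,\varphi_+\rangle\le\eta.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:box}}]
Apply Lemma~\ref{lem:hyper} with the parameters $\alpha/2$, $b/4$ and $\max(q_0,4)$. This gives $q$, $\gamma'$, $U$ and $\mathcal{Q}$. Let $k=|U|$ and
\[
\xi=\Bigl(\frac{\gamma'b^2}{16}\Bigr)^{q^2},\qquad\gamma=\frac\xi8,\qquad\eta=\frac{\xi}{4q^2k^{q^2}},\qquad d=K\bigl\lceil(2k/\eta)^2\bigr\rceil^2 .
\]
Here $K\ge2$ is an integer constant to be chosen at the end. Note that $\gamma$ does not depend on $\Delta$, that $d$ is polynomial in $k$, and that $d\ge K/\eta\ge Kk^{q^2}$. Draw a coloring $\chi$, and assume the conclusion of Lemma~\ref{lem:dense}.

Index the entries of the tuples by $\mathbb{Z}_q$. An \emph{occurrence} is a triple $(e,x,y)$, where $e$ is a member of the list $\mathcal{Q}$, the maps $x,y:\mathbb{Z}_q\to[d]$ are injective, and
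\[
\chi(x_i,y_j)=e_{i+j}\qquad\text{for all }i,j\in\mathbb{Z}_q .
\]
Its box consists of the points $x_i$ on the first side and the points $y_j$ on the second side. The algorithm lists all the occurrences, draws $\Delta d^2$ of them uniformly and independently, and outputs their boxes. This takes polynomial time.

\emph{Counting occurrences.} For a family $f=(f_v)_{v\in U}$ of functions on $[d]^2$, define
\[
\Gamma(f)=\E_{e\in\mathcal{Q}}\ \E_{x,y\in[d]^q}\ \prod_{i,j\in\mathbb{Z}_q}f_{e_{i+j}}(x_i,y_j).
\]
If two families $f$ and $g$ take values in $[0,k]$ and $\norm{f_v-g_v}_\square\le\eta$ for all $v$, then
\begin{equation}\label{eq:count}
|\Gamma(f)-\Gamma(g)|\le q^2k^{q^2-1}\eta\le\xi/4 .
\end{equation}
To see this, replace the $q^2$ factors one at a time. When the factor $(i,j)$ is replaced, fix $e$ and all the variables other than $x_i$ and $y_j$. The product of the other factors has the form $k^{q^2-1}a(x_i)a'(y_j)$ with $0\le a,a'\le1$. By bilinearity, the mean of $(f_v-g_v)(x_i,y_j)\,a(x_i)\,a'(y_j)$ is at most $\norm{f_v-g_v}_\square$ in absolute value.

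For a set $F$ of edges, let $\#(F)$ be the number of occurrences whose $q^2$ edges all lie in $F$, and let $Q=|\mathcal{Q}|\,d^{2q}k^{-q^2}$. The injective pairs $(x,y)$ contribute exactly $\#(F)/Q$ to $\Gamma((1_F\nu_v)_v)$. The other pairs have density at most $q^2/d$. Hence
\begin{equation}\label{eq:inj}
\bigl|\#(F)/Q-\Gamma((1_F\nu_v)_v)\bigr|\le q^2k^{q^2}/d\le\xi/4 .
\end{equation}
Taking $F=[d]^2$ and $g_v=1$ in \eqref{eq:count} and \eqref{eq:inj}, we find that the total number of occurrences lies between $Q/2$ and $2Q$.

\emph{Intersections.} For a fixed box, at most $\binom{2q}{q+1}q^{q+1}d^{q-1}\le(4q)^{q+1}d^{q-1}$ injective pairs $(x,y)$ define a box that shares more than $q$ points with it. So the probability that some two of the sampled boxes share more than $q$ points is at most
\begin{equation}\label{eq:inter}
\frac{(\Delta d^2)^2}{2}\cdot\frac{|\mathcal{Q}|(4q)^{q+1}d^{q-1}}{Q/2}
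=\Delta^2(4q)^{q+1}k^{q^2}d^{3-q}\le\frac{\Delta^2(4q)^{q+1}}{K},
\end{equation}
where we used $q\ge4$. Outside this event, the output is a $(q,\Delta)$-system.

\emph{Proof of (a).} Take a subset of $U$ of density at most $\alpha/2$ that meets every tuple, and let $Z$ be the set of edges with a color in this subset. Each color class has density at most $(1+\eta)/k$, so $Z$ has density at most $\alpha$. If $(e,x,y)$ is an occurrence and $e_l$ belongs to the subset, then the edges $(x_i,y_{l-i})$, $i\in\mathbb{Z}_q$, lie in $Z$ and partition its box. Add arbitrary edges to $Z$ until it has $\lfloor\alpha d^2\rfloor$ elements.

\emph{Proof of (b).} Let the formula be unsatisfiable, and let $F$ be a set of edges of density at least $b$. Let $g_v$ be the function given by Lemma~\ref{lem:dense} for $1_F\nu_v$. Since $\frac1k\sum_v\nu_v=1$, the mean of $g_v(c)$ over $v\in U$ and $c\in[d]^2$ is at least $b-\eta\ge3b/4$. By averaging, the pairs $(c,v)$ with $g_v(c)\ge b/4$ have density at least $b/2$. By averaging again, for at least a fraction $b/4$ of the edges $c$, the set
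\[
R_c=\{v\in U\mid g_v(c)\ge b/4\}
\]
has density at least $b/4$. By Lemma~\ref{lem:hyper}(b), each such $R_c$ contains all the entries of at least a fraction $\gamma'$ of the tuples. Let $G_e$ be the set of edges $c$ for which $R_c$ contains all the entries of $e$, and let $p_e$ be its density. We have shown that $\E_e\,p_e\ge\gamma'b/4$.

Two applications of Jensen's inequality give the classical bound
\[
\E_{x,y}\prod_{i,j}1_{G_e}(x_i,y_j)
=\E_x\Bigl(\E_{y_0}\prod_i1_{G_e}(x_i,y_0)\Bigr)^q
\ge\Bigl(\E_{y_0}\bigl(\E_{x_0}1_{G_e}(x_0,y_0)\bigr)^q\Bigr)^q\ge p_e^{\,q^2}.
\]
Since $g_v\ge\frac b4\,1_{G_e}$ for every entry $v$ of $e$, a third application gives
\[
\Gamma(g)\ge(b/4)^{q^2}\,\E_e\,p_e^{\,q^2}\ge(b/4)^{q^2}(\gamma'b/4)^{q^2}=\xi .
\]
By \eqref{eq:count} and \eqref{eq:inj}, $\#(F)\ge\xi Q/2$. As there are at most $2Q$ occurrences, a random one has all its edges in $F$ with probability at least $\xi/4=2\gamma$. By Hoeffding's inequality, the probability that this happens for less than a fraction $\gamma$ of the sample is at most $\exp(-2\gamma^2\Delta d^2)\le\exp(-2d^2)$. There are at most $2^{d^2}$ sets $F$, so (b) fails with probability at most $\exp(-d^2)$.

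The total probability of failure is at most $2k\exp(-d)+\exp(-d^2)$ plus the bound \eqref{eq:inter}. Since $d\ge Kk$, this is at most $\delta$ for a constant $K$ that depends only on $q$, $\Delta$ and $\delta$.
\end{proof}

\end{document}
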